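# Sharp Hölder exponents for the Kuhn–Tucker constraint qualification in non-Lipschitzian mathematical programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong and Zheng proved a multiplier rule for a differentiable plus locally Lipschitzian objective, with differentiable inequality constraints on a convex set. We study how far the Lipschitz hypothesis can be relaxed. We keep their relative interior condition, replace Clarke's generalized gradient by the smaller limiting subdifferential, and impose the usual condition on horizon subgradients, which is automatic in the Lipschitzian case. For analytic constraints, the generalized Kuhn–Tucker constraint qualification holds if and only if the rule is valid for all Hölder objectives of some exponent less than 1. A rational critical exponent determines exactly which exponents above $1/2$ are allowed. For polynomial constraints of degree at most $d\ge2$ satisfying this qualification, every exponent above $\kappa/(\kappa+1)$ is allowed, where $\kappa$ depends only on $d$ and the codimension $s$ of the linearized constraints. For $s=0$ we obtain the optimal value $\kappa=2\lfloor(d-1)/2\rfloor$. For $s\ge1$ we obtain $\kappa=2d(2d-1)^s$, which has the optimal order in $d$. For general $C^\infty$ constraints satisfying this qualification the Lipschitz modulus is optimal, whereas the generalized Arrow–Hurwicz–Uzawa qualification allows all lower semicontinuous objectives.

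**Keywords** Limiting subdifferential · Constraint qualifications · Hölder objectives · Polynomial constraints

## 1 Introduction

This paper concerns the problem

$$(P)\qquad \min f(x)+\phi(x),\qquad\text{s.t. } g(x)\le0,\quad x\in C. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable, and $C\subseteq\mathbb R^n$ is convex. The function $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is finite at the feasible point $\bar x$ under study and lower semicontinuous (lsc) near it. Put $I=\{i:g_i(\bar x)=0\}$ and

$$Z=\{x:\nabla g_i(\bar x)^T(x-\bar x)\le0,\ i\in I\},\qquad K=\Big\{\sum_{i\in I}\lambda_i\nabla g_i(\bar x):\lambda_i\ge0\Big\}+N_C(\bar x),$$

where $N_C$ is the normal cone of convex analysis. We ask when a local solution $\bar x$ has a multiplier $\bar\lambda\in\mathbb R^m_+$ with

$$0\in\nabla f(\bar x)+\partial\phi(\bar x)+\nabla g(\bar x)\bar\lambda+N_C(\bar x),\qquad g(\bar x)^T\bar\lambda=0. \tag{2}$$

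Equivalently, $0\in\nabla f(\bar x)+\partial\phi(\bar x)+K$. Here $\partial\phi$ is the limiting subdifferential, which is contained in Clarke's generalized gradient $\partial^{\rm Cl}\phi$.

Three constraint qualifications, recalled in Sect. 3, will be used:

- (CQ₁) the generalized Kuhn–Tucker constraint qualification;
- (CQ₂) the generalized Arrow–Hurwicz–Uzawa constraint qualification;
- (CQ₃) the generalized Abadie constraint qualification, which follows from (CQ₁).

Each is accompanied by the condition

$$(\operatorname{ri}C)\cap Z\ne\varnothing. \tag{3}$$

Tong and Zheng [1, Theorem 3.1] proved (2), with $\partial^{\rm Cl}\phi$ in place of $\partial\phi$, for locally Lipschitzian $\phi$ under (3) and either (CQ₁) or (CQ₂). This extended the theorem of Xu [2] for convex $\phi$. It does not cover Hölder terms such as the penalties $\sum_j|x_j|^p$ with $0<p<1$.

Such terms need one more hypothesis, even for linear constraints. Indeed, the origin minimizes $\phi(x)=-\operatorname{sign}(x)|x|^p$ subject to $x\le0$, but $\partial\phi(0)=\varnothing$. The standard remedy [8, 9] is the condition

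$$\partial^\infty\phi(\bar x)\cap(-K)=\{0\} \tag{4}$$

on the horizon subdifferential. It always holds when $\phi$ is locally Lipschitzian.

Fix the constraints and $\bar x$. We call a class of functions *admissible* if (2) holds whenever $\phi$ belongs to the class, $f$ is differentiable, $\bar x$ is a local solution of $(P)$, and (4) holds.

**Example 1.1** Under (CQ₁), admissibility depends on the Hölder exponent. Consider

$$\min\ -x_1+|x_2|^{2/3},\qquad\text{s.t. } x_1^3-x_2^2\le0,\quad x\in\mathbb R^2.$$

The origin is a solution, with $Z=\mathbb R^2$ and $K=\{0\}$, so (3) and (4) hold. A direction $v$ with $v_1\le0$ or $v_2\ne0$ is tangent to a feasible segment, and $(1,0)$ is tangent to the feasible arc $(t,t^{3/2})$. Thus (CQ₁) holds. All subgradients of $|x_2|^{2/3}$ have first coordinate zero, so (2) fails. Theorem 3.1 will show that every exponent greater than $2/3$ is admissible for this constraint.

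**Example 1.2** For general smooth constraints, (CQ₃) does not give (2) even when $\phi$ is Lipschitzian. In polar coordinates on $C=\mathbb R^2$, let

$$f=0,\qquad \phi=r\cos(\theta-\ln r),\qquad g=-e^{-1/r^2}\phi,$$

with $\phi(0)=g(0)=0$. The feasible set $\{\phi\ge0\}$ meets every ray arbitrarily near the origin. So the origin is a solution, (CQ₃) holds, and $K=\{0\}$. With $a=\theta-\ln r$, the polar components of $\nabla\phi$ are $(\cos a+\sin a,-\sin a)$. Hence $|\nabla\phi|$ is bounded above and away from zero. There is no Fréchet subgradient at the origin, since on every ray $\phi=-r$ for arbitrarily small $r$. Therefore $0\notin\partial\phi(0)$.

For differentiable objectives, Gould and Tolle [4] identified the weakest constraint qualification. Luo and Wu [3] used an Abadie-type condition in a fractional version of Xu's setting. For Lipschitzian objectives, Ye obtained Michel–Penot multiplier rules under Abadie-type conditions [5] and limiting rules under calmness [6], and Mehlitz [7] obtained limiting rules under asymptotic regularity.

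For lsc objectives the classical tool is [8, Theorem 8.15]. For smooth $f$, it gives (2) under (4) when the feasible set is closed and its limiting normal cone is contained in $K$. The work closest to ours is that of Guo and Ye [9], whose qualification conditions imply this inclusion for smooth constraints (see the proof of their Proposition 3). That approach treats all lsc functions alike, so it cannot apply to the constraint of Example 1.1. There the limiting normal cone contains $(0,\pm1)$, while $K=\{0\}$.

Our approach is to compare the modulus of continuity of $\phi$ with the rate at which the feasible set fills its linearized cone. The comparison uses the mean value inequality of Clarke and Ledyaev [10]. It is known that a subanalytic set approaches its tangent cone at some power rate; see, for example, [11]. We show that the rate in relatively interior directions governs the multiplier rule, and we bound this rate independently of $n$ and $m$. The bounds involve the codimension

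$$s=\dim C-\dim(Z\cap\operatorname{aff}C). \tag{5}$$

Section 2 collects the lemmas. Section 3 proves the multiplier rule (Theorem 3.1), the existence of a critical exponent for analytic constraints (Theorem 3.2), and the sharpness results (Theorem 3.3). Section 4 treats special cases and states what remains open.

## 2 Preliminaries

Write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. A vector $\xi$ belongs to the Fréchet subdifferential $\hat\partial\phi(x)$ if $\phi(y)\ge\phi(x)+\langle\xi,y-x\rangle-o(|y-x|)$. Consider sequences $x_k\to\bar x$ with $\phi(x_k)\to\phi(\bar x)$ and $\xi_k\in\hat\partial\phi(x_k)$. The limits of $\xi_k$ form $\partial\phi(\bar x)$, and the limits of $\lambda_k\xi_k$ with $\lambda_k\downarrow0$ form $\partial^\infty\phi(\bar x)$. The set $\partial^{\rm Cl}\phi(\bar x)$ is the closed convex hull of $\partial\phi(\bar x)+\partial^\infty\phi(\bar x)$ [12, Theorem 3.57].

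A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. It is subadditive, and

$$\omega(Ar)\le A\omega(r)\quad(A\ge1),\qquad \omega(r)\ge\omega(1)r\quad(r\le1). \tag{6}$$

We say that $\phi$ *has modulus* $\omega$ if $|\phi(x)-\phi(y)|\le M\omega(|x-y|)$ near $\bar x$ for some $M$. The choice $\omega(r)=r^\alpha$ gives the Hölder functions of exponent $\alpha$. A modulus or exponent is admissible if the corresponding class is.

From now on we translate $\bar x$ to the origin and assume (3). Then $V=\operatorname{aff}C$ is a linear subspace and $Z$ is a polyhedral cone. Define

$$S=\{x\in V:g(x)\le0\},\qquad D=\bigcup_{\lambda>0}\lambda\operatorname{ri}C,\qquad L=Z\cap\operatorname{cl}D,\qquad E=\operatorname{span}L.$$

The set $S$ is closed, and the feasible set is $S\cap C$. Let $\pi$ be the orthogonal projection onto $E$. For a nonempty compact set $U\subseteq\operatorname{ri}L$, put

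$$e_U(t)=\max_{u\in U}\operatorname{dist}(tu,S). \tag{7}$$

Since $0\in S$, we always have $e_U(t)=O(t)$ as $t\downarrow0$.

**Lemma 2.1** *The following statements hold.*

1. *$K$ is the polar cone of $L$. In particular, $K$ is closed.*
2. *$\operatorname{ri}L=D\cap\operatorname{ri}(Z\cap V)$ and $E=\operatorname{span}(Z\cap V)$. Thus $s=\dim V-\dim E$.*
3. *For each compact $U\subseteq\operatorname{ri}L$ there is $\eta>0$ such that $tv\in C$ whenever $v\in V$, $\operatorname{dist}(v,U)\le\eta$ and $0<t\le\eta$.*
4. *If $g$ is $C^2$ near $0$, there are $b_0,\rho>0$ such that $|x-\pi x|\le b_0|\pi x|^2$ for all $x\in S\cap\rho B$.*

*Proof* The set $D$ is convex and open in $V$, so $D=\operatorname{ri}(\operatorname{cl}D)$. Its polar is $N_C(0)$, and it meets the polyhedron $Z$ by (3). The normal cone to $L$ at 0 is therefore the sum of those to $Z$ and $\operatorname{cl}D$ [13, Theorem 23.8]. With Farkas' lemma, this gives part 1.

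Being open in $V$, the set $D$ also meets $\operatorname{ri}(Z\cap V)$. The formula for $\operatorname{ri}L$ now follows from [13, Theorem 6.5]. It shows that $\operatorname{ri}L$ is open in $\operatorname{span}(Z\cap V)$, which proves part 2.

Since $0\in C$, the sets $\lambda\operatorname{ri}C$ increase with $\lambda$. They are open in $V$, so one of them contains a compact neighborhood of $U$ in $V$. This proves part 3.

For $x\in S$ near 0 and $i\in I$, we have $\nabla g_i(0)^Tx\le O(|x|^2)$. By Hoffman's theorem [14], the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence

$$|x-\pi x|\le\operatorname{dist}(x,Z\cap V)=O(|x|^2).$$

In particular $|x|\le2|\pi x|$ for $x\in S$ near 0, and part 4 follows. □

The next lemma is a form of the Clarke–Ledyaev inequality [10]. We include the usual penalty proof because the hypothesis is imposed only where $\psi\le0$.

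**Lemma 2.2** *Let $\varepsilon,r>0$, let $\psi$ be lsc on $rB$ with $\psi(0)=0$, and let $U$ be nonempty, compact and convex. Suppose that $\min_{u\in U}\langle\xi,u\rangle\le-\varepsilon$ whenever $|y|<r$, $\psi(y)\le0$ and $\xi\in\hat\partial\psi(y)$. Then*

$$\min_{u\in U}\psi(tu)\le-\varepsilon t\qquad\text{for every }t>0\text{ with }tU\subseteq\operatorname{int}(rB).$$

*Proof* If this fails for some such $t$, there is $c\in(0,\varepsilon)$ with $\psi(tu)+ct>0$ for all $u\in U$. Let $(y_k,\sigma_k,z_k)$ minimize

$$\psi(y)+c\sigma+k|y-z|^2$$

over the compact set $\{|y|\le r,\ 0\le\sigma\le t,\ z\in\sigma U\}$. The minimum is at most 0, and $\psi$ is bounded below on $rB$. Thus $\psi(y_k)\le0$ and $|y_k-z_k|\to0$, so $|y_k|<r$ for large $k$. Also $\sigma_k<t$ for large $k$, since otherwise lower semicontinuity would give a point $z\in tU$ with $\psi(z)+ct\le0$.

Fix such a $k$. Minimality in $y$ gives $\xi=2k(z_k-y_k)\in\hat\partial\psi(y_k)$. For $u\in U$ and small $h>0$, convexity of $U$ allows the variation $(\sigma_k+h,z_k+hu)$. Differentiating at $h=0$ gives $c+\langle\xi,u\rangle\ge0$ for all $u\in U$. This contradicts the hypothesis. □

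**Lemma 2.3** *In each statement below, the condition on $e_U$ is required for every nonempty compact $U\subseteq\operatorname{ri}L$.*

1. *If $e_U(t)=0$ for all small $t>0$, the class of all lsc functions is admissible.*
2. *If $\liminf_{t\downarrow0}\omega(e_U(t))/t=0$, the modulus $\omega$ is admissible.*
3. *If $0<\alpha\le1$ and $e_U(t)=O(t^{1/\alpha})$, every modulus with $\liminf_{r\downarrow0}\omega(r)/r^\alpha=0$ is admissible.*

*Proof* Part 3 follows from part 2 and (6) by putting $r=t^{1/\alpha}$. For parts 1 and 2, suppose that 0 is a local solution, (4) holds, and (2) fails. Put

$$\psi(x)=\phi(x)-\phi(0)+\langle\nabla f(0),x\rangle.$$

Then $\psi(x)\ge-o(|x|)$ on $S\cap C$.

We claim that, for all sufficiently small $\varepsilon>0$,

$$\operatorname{dist}(-\xi,K)\ge\varepsilon(1+|\xi|)\quad\text{whenever }|y|<\varepsilon,\ \psi(y)\le0,\ \xi\in\hat\partial\psi(y). \tag{8}$$

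Otherwise there are $y_k\to0$ with $\psi(y_k)\le0$ and $\xi_k\in\hat\partial\psi(y_k)$ such that $\operatorname{dist}(-\xi_k,K)=o(1+|\xi_k|)$. Lower semicontinuity gives $\psi(y_k)\to0$. Since $K$ is closed, a cluster point of $(\xi_k)$ would lie in $(\nabla f(0)+\partial\phi(0))\cap(-K)$, which is empty. Hence $|\xi_k|\to\infty$, and a cluster point of $\xi_k/|\xi_k|$ violates (4). This proves the claim.

Choose $w\in\operatorname{ri}L$ with $|w|\le\varepsilon$. The set $U=w+(L\cap B)$ is a compact convex subset of $\operatorname{ri}L$. Since $K$ is the polar of $L$, we have $\max_{v\in L\cap B}\langle p,v\rangle=\operatorname{dist}(p,K)$ for all $p$. So every $\xi$ in (8) satisfies

$$\min_{u\in U}\langle\xi,u\rangle=\langle\xi,w\rangle-\operatorname{dist}(-\xi,K)\le-\varepsilon.$$

By Lemma 2.2, for each small $t>0$ there is $u_t\in U$ with $\psi(tu_t)\le-\varepsilon t$. Let $x_t$ be a point of $S$ nearest to $tu_t$.

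In part 1 we have $x_t=tu_t$. In part 2, let $t\downarrow0$ along a sequence on which $\omega(e_U(t))=o(t)$. By (6) and the modulus of $\phi$, along this sequence

$$|x_t-tu_t|=o(t),\qquad \psi(x_t)\le-\varepsilon t+o(t).$$

These relations thus hold in both cases. By Lemma 2.1(3), $x_t\in S\cap C$ eventually. Since $|x_t|=O(t)$, this gives $\psi(x_t)\ge-o(t)$, a contradiction. □

**Lemma 2.4** *Let $v\in\operatorname{ri}L$. Suppose that $\langle\nabla f(0),v\rangle<0$ and that $\partial\phi(0)$ and $\partial^\infty\phi(0)$ lie in $E\cap v^\perp$. Then (4) holds, and (2) fails even with $\partial^{\rm Cl}\phi$ in place of $\partial\phi$.*

*Proof* Every $p\in K$ defines a linear form that is nonpositive on $L$. If this form vanishes at $v\in\operatorname{ri}L$, it vanishes on $E$. Hence $K\cap E\cap v^\perp=\{0\}$, which gives (4). Moreover $\partial^{\rm Cl}\phi(0)\subseteq v^\perp$, so every element of $\nabla f(0)+\partial^{\rm Cl}\phi(0)+K$ has negative inner product with $v$. □

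We also need two algebraic facts. The first is a simple Remez-type estimate.

**Lemma 2.5** *Let $P_1,\dots,P_N$ be polynomials on $E$, and let $U\subseteq E$ be compact. Suppose that at every point of $U$ each $P_j$ has a nonzero partial derivative of some order between $0$ and $\kappa$. Then there is $c>0$ such that, for all $u\in U$ and $0<\delta\le1$, some $u'\in E$ satisfies*

$$|u'-u|\le\delta,\qquad |P_j(u')|\ge c\delta^\kappa\quad(j=1,\dots,N).$$

*Proof* On the polynomials of degree at most $\max_j\deg P_j$, let $\|\cdot\|$ be the largest absolute value of a coefficient. Put $Q_j(z)=P_j(u+\delta z)$. Taylor's formula and compactness of $U$ give $\|Q_j\|\ge c_1\delta^\kappa$, with $c_1>0$ independent of $u$ and $\delta$.

The function $(R_1,\dots,R_N)\mapsto\max_{|z|\le1}\min_j|R_j(z)|$ is continuous on the compact set of tuples with all $\|R_j\|=1$. It is positive there, because a product of nonzero polynomials cannot vanish on a ball. Let $c_2>0$ be its minimum. Taking $R_j=Q_j/\|Q_j\|$ proves the lemma with $c=c_1c_2$. □

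A bound of the form $d^{O(s)}$ in the next lemma follows from quantifier elimination [15]. We give a direct argument with an explicit bound. The degree of a complex algebraic set means the sum of the degrees of its irreducible components. We use three facts from [16]:

- The common zero set of polynomials of degrees at most $d_1,\dots,d_p$, with all $d_i\ge1$, has degree at most $d_1\cdots d_p$.
- Taking the closure of a linear image does not increase the degree.
- A proper algebraic subset of degree at most $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

**Lemma 2.6** *Let $l,s\ge1$ and $d\ge2$. Let $h_1,\dots,h_p$ be real polynomials of degree at most $d$ in $(x,y)\in\mathbb R^l\times\mathbb R^s$, one of which is $|x|^2+|y|^2-\rho^2$. Then the boundary of*

$$Y=\{x:\ h_j(x,y)\le0\ (j=1,\dots,p)\text{ for some }y\}$$

*is covered by the zero sets of finitely many nonzero real polynomials of degree at most $2d(2d-1)^s$.*

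*Proof* For a nonempty index set $J$, put $Q_J=\sum_{j\in J}h_j^2$. Let $W_J\subseteq\mathbb C^{l+1}$ be the projection to the variables $(x,\tau)$ of

$$\{(x,y,\tau)\in\mathbb C^{l+s+1}:\ \tau=Q_J(x,y),\ \nabla_yQ_J(x,y)=0\}.$$

A complex polynomial has finitely many critical values. So the constructible set $W_J$ has a finite fiber over each $x$, and its closure has dimension at most $l$. By the facts above, a nonzero polynomial of degree at most $2d(2d-1)^s$ vanishes on $W_J$.

Take a nonzero real or imaginary part of this polynomial, and divide it by the highest possible power of $\tau$. We obtain a real polynomial $R_J$ that vanishes at the real points of $W_J$ with $\tau\ne0$, and for which $p_J=R_J(\cdot,0)$ is not identically zero.

Let $x$ be a boundary point of the compact set $Y$. Choose $y$ with all $h_j(x,y)\le0$, and choose $x_k\to x$ with $x_k\notin Y$. The function

$$F_k=\sum_j\max\{h_j(x_k,\cdot),0\}^2$$

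is $C^1$ and coercive. It attains its minimum $\tau_k$ at some $y_k$, and $0<\tau_k\le F_k(y)\to0$. Along a subsequence, $J=\{j:h_j(x_k,y_k)>0\}$ is constant. Then $\tau_k=Q_J(x_k,y_k)$ and $\nabla_yQ_J(x_k,y_k)=\nabla F_k(y_k)=0$. Hence $R_J(x_k,\tau_k)=0$, and in the limit $p_J(x)=0$. □

## 3 Main results

We keep the normalization $\bar x=0$. Let $T_S$ be the contingent cone of $S$ at 0, that is, the set of limits of $x_k/t_k$ with $x_k\in S$ and $t_k\downarrow0$.

**Definition 3.1** (cf. [1–3])

- (CQ₁) holds if for every $x\in(\operatorname{ri}C)\cap Z$ there is a differentiable arc $a:[0,1]\to S$ with $a(0)=0$ and $a'(0)=\delta x$ for some $\delta>0$.
- (CQ₂) holds if some $\hat x\in Z\cap V$ satisfies $\nabla g_i(0)^T\hat x<0$ for every $i\in I$ for which $g_i$ is not concave.
- (CQ₃) holds if $(\operatorname{ri}C)\cap Z\subseteq T_S$.

Clearly (CQ₁) implies (CQ₃). Since $\operatorname{ri}L\subseteq D\cap Z\subseteq L$ and $T_S$ is a closed cone, (CQ₃) is equivalent to $L\subseteq T_S$.

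**Definition 3.2** Let $k\ge1$. The map $g$ has *type at most $k$* if, for each $i\in I$, the restriction of $g_i$ to $V$ is either a homogeneous polynomial (possibly zero) or has the form

$$g_i(v)=P_i(v)+O(|v|^{k_i+1}), \tag{9}$$

where $P_i$ is a nonzero homogeneous polynomial on $V$ of degree $k_i\le k$.

This holds if each active $g_i$ is $C^{k+1}$ and has a nonzero derivative of order at most $k$ along $V$ at 0. Polynomials of degree at most $d\ge2$ have type at most $d-1$.

For an integer $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of functions having a modulus $\omega$ with

$$\liminf_{r\downarrow0}\frac{\omega(r)}{r^{\kappa/(\kappa+1)}}=0. \tag{10}$$

It contains all Hölder functions of exponent greater than $\kappa/(\kappa+1)$. Let $\mathcal F_0$ be the class of all lsc functions.

**Theorem 3.1** *Let $\bar x$ be a local solution of $(P)$ satisfying (3) and (4). Then there is $\bar\lambda\in\mathbb R^m_+$ satisfying (2) in each of the following cases.*

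1. *(CQ₂) holds, and $\phi$ is any lsc function.*
2. *(CQ₁) holds, and $\phi$ is Lipschitzian near $\bar x$.*
3. *(CQ₃) holds, $s=0$, $g$ has type at most $k$, and $\phi\in\mathcal F_\kappa$ with $\kappa=2\lfloor k/2\rfloor$.*
4. *(CQ₃) holds, the $g_i$ are polynomials of degree at most $d$, where $d\ge2$, and $\phi\in\mathcal F_\kappa$ with*

$$\kappa=\begin{cases}2\lfloor(d-1)/2\rfloor,&s=0,\\ 2d(2d-1)^s,&s\ge1.\end{cases}$$

*Proof* Fix a nonempty compact set $U\subseteq\operatorname{ri}L$. In each case we estimate $e_U$ and apply Lemma 2.3. Inactive constraints hold near the origin and can be ignored.

*Case 1.* If $i\in I$ and $g_i$ is concave, then $g_i(tu)\le t\nabla g_i(0)^Tu\le0$ for $u\in U$. For any other $i\in I$, the linear form $\nabla g_i(0)^T(\cdot)$ is nonpositive on $Z\cap V$ and negative at $\hat x$. It is therefore negative on $\operatorname{ri}(Z\cap V)$, which contains $U$. By compactness, $g_i(tu)<0$ for all $u\in U$ and small $t>0$. Hence $e_U(t)=0$ for small $t$, and Lemma 2.3(1) applies.

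*Case 2.* Each $u\in U$ is a positive multiple of a point of $(\operatorname{ri}C)\cap Z$. The corresponding arc in (CQ₁) shows that $\operatorname{dist}(tu,S)/t\to0$. These functions of $u$ are Lipschitzian with constant 1, so the convergence is uniform on $U$. Thus $e_U(t)=o(t)$, and Lemma 2.3(2) applies with $\omega(r)=r$.

*Case 3.* Here $E=V$, so $\operatorname{ri}L$ is open in $V$. For $v\in L\subseteq T_S$, choose $x_j\in S$ and $t_j\downarrow0$ with $x_j/t_j\to v$. If $g_i$ has the form (9), dividing $g_i(x_j)\le0$ by $t_j^{k_i}$ gives $P_i(v)\le0$. The same argument shows that an active $g_i$ which is a homogeneous polynomial on $V$ is nonpositive on all of $L$. So at points of $L$ we need only check the constraints of the form (9).

For such a constraint, $P_i\le0$ on a neighborhood in $V$ of any $u\in U$. The lowest nonzero homogeneous term in the Taylor expansion of $P_i$ at $u$ is then nonpositive, so its degree is even. That degree is at most $k$, and hence at most $\kappa$. Thus Lemma 2.5 applies to the $P_i$ and gives a constant $c$. By (9), there is $b>0$ such that

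$$g_i(tv)\le t^{k_i}\big(P_i(v)+bt\big)\qquad\text{for }v\in V\cap(U+B)\text{ and small }t>0. \tag{11}$$

If $\kappa=0$, each $P_i$ is negative on $U$. Then (11) gives $e_U(t)=0$ for small $t$, and Lemma 2.3(1) applies.

If $\kappa>0$, put $\delta=(bt/c)^{1/\kappa}$. For small $t$ we have $\delta\le1$ and $U+\delta(B\cap V)\subseteq L$. Given $u\in U$, Lemma 2.5 provides $u'\in L$ with $|u'-u|\le\delta$ and $P_i(u')\le-bt$ for all the indices concerned. By (11), $tu'\in S$. Consequently

$$e_U(t)=O(t^{1+1/\kappa}), \tag{12}$$

and Lemma 2.3(3) applies with $\alpha=\kappa/(\kappa+1)$.

*Case 4.* For $s=0$, use Case 3 with $k=d-1$. For $s\ge1$ it suffices to prove (12). This is trivial if $E=\{0\}$, so assume $E\ne\{0\}$.

Take $\rho$ from Lemma 2.1(4), and put $Y=\pi(S\cap\rho B)$. Apply Lemma 2.6 in orthonormal coordinates for $V=E\oplus(V\cap E^\perp)$. It gives nonzero polynomials $p_1,\dots,p_N$ on $E$, of degree at most $\kappa$, whose zero sets cover the boundary of $Y$ in $E$. Let $P_j$ be the lowest nonzero homogeneous part of $p_j$, and let $k_j$ be its degree. There is $b>0$ such that

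$$|p_j(\tau v)|\ge\tau^{k_j}\big(|P_j(v)|-b\tau\big)\qquad\text{for }v\in E\cap(U+2B),\ 0<\tau\le1. \tag{13}$$

Each $P_j$ is nonzero and has degree at most $\kappa$, so Lemma 2.5 applies and gives a constant $c$.

Put $\delta=(2bt/c)^{1/\kappa}$, and take $t\le1$ so small that $\delta\le1$ and $U+\delta(B\cap E)\subseteq L$. Given $u\in U$, choose $u'\in L$ with $|u'-u|\le\delta$ and $|P_j(u')|\ge2bt$ for all $j$. Let $\Omega$ be an open ball of $E$ centered at $u'$, of radius at most 1, on which all $|P_j|>bt$. By (13), no $p_j$ has a zero in the connected set

$$G=\{\tau v:0<\tau\le t,\ v\in\Omega\}.$$

So $G$ does not meet the boundary of $Y$.

Since $u'\in T_S$, there are $x_k\in S$ and $\tau_k\downarrow0$ with $x_k/\tau_k\to u'$. Then $\pi x_k\in G\cap Y$ for large $k$, and connectedness gives $G\subseteq Y$. In particular, $tu'=\pi x$ for some $x\in S\cap\rho B$. By Lemma 2.1(4),

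$$\operatorname{dist}(tu,S)\le t\delta+b_0t^2|u'|^2.$$

This bound is uniform in $u\in U$ and proves (12). □

Theorem 3.1 gives exponents that are uniform over classes of constraints. The next result concerns an individual analytic system.

**Theorem 3.2** *Let $\bar x$ be feasible, let (3) hold, and let $g$ be real analytic near $\bar x$. There is a rational number $\alpha^*\in[0,1]$, depending only on $g$, $C$ and $\bar x$, with the following properties.*

1. *Every modulus with $\liminf_{r\downarrow0}\omega(r)/r^{\alpha^*}=0$ is admissible.*
2. *Suppose that this lower limit is positive, and that either $s=0$ or $\omega(r)=o(\sqrt r)$. Then $\omega$ is not admissible. The rule fails for a linear $f$, even with $\partial^{\rm Cl}\phi$ in place of $\partial\phi$.*
3. *The conditions $\alpha^*<1$, (CQ₁) and (CQ₃) are equivalent.*

*In particular, an exponent $\alpha\in(1/2,1]$ is admissible if and only if $\alpha>\alpha^*$. When $s=0$, this holds for all $\alpha\in(0,1]$.*

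*Proof* We use the following properties of globally subanalytic sets and maps [17].

- They are closed under first-order definitions and admit globally subanalytic selections.
- A bounded globally subanalytic function of $t>0$ is given, for small $t$, by a convergent power series in $t^{1/p}$ for some integer $p\ge1$.
- In a globally subanalytic family of such functions, only finitely many leading exponents occur.

For small $\rho>0$, the set $S\cap\rho B$ is globally subanalytic. Replacing $S$ by this set does not change $e_U(t)$ for small $t$.

Let $U$ range over the closed balls of $E$ contained in $\operatorname{ri}L$. If $e_U(t)=0$ for small $t$, put $\beta_U=\infty$. Otherwise $e_U(t)\sim c_Ut^{\beta_U}$, with $c_U>0$ and $\beta_U\ge1$ rational. These balls belong to the semialgebraic family of all balls of $E$, so $\beta_U$ takes finitely many values. Define

$$\beta=\min_U\beta_U,\qquad \alpha^*=1/\beta,$$

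with $1/\infty=0$.

*Part 1.* Every compact $U\subseteq\operatorname{ri}L$ is covered by finitely many of these balls. Hence $e_U(t)=O(t^\beta)$ if $\beta<\infty$, and $e_U(t)=0$ for small $t$ if $\beta=\infty$. Apply Lemma 2.3.

*Part 2.* The hypothesis forces $\alpha^*>0$. Choose a ball $U$ with $\beta_U=\beta$. Then $\omega(e_U(t))\ge c_1t$ for small $t$, with $c_1>0$. Select a globally subanalytic $z(t)\in tU$ with $\operatorname{dist}(z(t),S)=e_U(t)>0$. Its expansion gives

$$z(t)=t^a(\mu v+o(1)),\qquad z'(t)=at^{a-1}(\mu v+o(1)),$$

where $a\ge1$, $\mu>0$ and $v\in E$ is a unit vector. We have $v\in\operatorname{ri}L$. Indeed, if $a=1$ then $\mu v\in U$, while if $a>1$ then $0\in U\subseteq\operatorname{ri}L$, so that $L=E$.

Reparametrize the curve by $\tau=\langle z(t),v\rangle$, and note that $\tau=O(t)$. We obtain a $C^1$ arc $\gamma:[0,\tau_0]\to E$ and $c_2>0$ with

$$\gamma(0)=0,\quad\gamma'(0)=v,\quad\langle\gamma(\tau),v\rangle=\tau,\quad\omega\big(\operatorname{dist}(\gamma(\tau),S)\big)\ge c_2\tau. \tag{14}$$

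Extend $\gamma$ to $\mathbb R$ along its tangent lines at the endpoints. Define

$$\Theta(x)=\pi x-\gamma(\langle x,v\rangle),\qquad f(x)=-\langle x,v\rangle,\qquad\phi(x)=M\omega(|\Theta(x)|),$$

where $M=\max\{1/\omega(1),2/c_2\}$. Since $\Theta$ is Lipschitzian, $\phi$ has modulus $\omega$.

We check that 0 is a local solution. Let $x\in S$ be near 0, and put $\tau=\langle x,v\rangle$. We must show that $\phi(x)\ge\tau$, so assume $\tau>0$. If $|\Theta(x)|\ge\tau$, the inequality follows from (6). Otherwise $|\pi x|=O(\tau)$. By Lemma 2.1(4), $|x-\pi x|=O(\tau^2)$, and this distance is zero if $s=0$. Under either hypothesis of part 2, $\omega(|x-\pi x|)=o(\tau)$. Now (14) and subadditivity give

$$c_2\tau\le\omega(|x-\gamma(\tau)|)\le\omega(|\Theta(x)|)+o(\tau).$$

Hence $\phi(x)\ge\tau$ for $x\in S$ sufficiently near 0.

For any $x\in\mathbb R^n$, with $\tau=\langle x,v\rangle$, the map $\Theta$ is constant on $x+E^\perp$ and along the curve

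$$\sigma\mapsto x+\gamma(\tau+\sigma)-\gamma(\tau).$$

Every element of $\hat\partial\phi(x)$ therefore lies in $E\cap\gamma'(\tau)^\perp$. Letting $x\to0$ shows that $\partial\phi(0)$ and $\partial^\infty\phi(0)$ lie in $E\cap v^\perp$. Lemma 2.4 finishes this part.

*Part 3.* Under (CQ₁), Case 2 of Theorem 3.1 gives $e_U(t)=o(t)$, so $\beta>1$. If $\beta>1$, then $\operatorname{ri}L\subseteq T_S$, and (CQ₃) follows by taking closures.

Finally, assume (CQ₃) and let $x\in(\operatorname{ri}C)\cap Z$. The bounded function $\operatorname{dist}(tx,S)/t$ has lower limit 0 as $t\downarrow0$. By its power series expansion, it tends to 0. A globally subanalytic selection of nearest points gives an arc $a(t)=tx+o(t)$ in $S$, differentiable on some interval $[0,t_0]$. Rescaling the parameter proves (CQ₁). □

Taking $\omega(r)=r$ in Theorem 3.2 shows that, for analytic constraints satisfying (3), three statements are equivalent: (CQ₁) holds, the Lipschitzian functions are admissible, and some Hölder exponent less than 1 is admissible.

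We turn to the sharpness of Theorem 3.1. The third construction below adapts the chains of powers familiar from lower bounds for Łojasiewicz exponents; see [18].

**Theorem 3.3** *In each of the following cases there is a problem $(P)$ with $C=\mathbb R^n$ and a local solution $\bar x=0$ at which (CQ₁), (3) and (4) hold, but (2) fails even with $\partial^{\rm Cl}\phi$ in place of $\partial\phi$.*

1. *$g$ is $C^\infty$, and $\phi$ has any prescribed modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$.*
2. *For any prescribed even $\kappa\ge2$, we have $s=0$, $g$ is one polynomial of degree $\kappa+1$ and type at most $\kappa$, and $\phi$ has any prescribed modulus violating (10).*
3. *For any prescribed $d\ge2$ and $s\ge1$ with $(d,s)\ne(2,1)$, the $g_i$ are polynomials of degree at most $d$, the codimension (5) is $s$, and $\phi$ is Hölder of exponent $\nu/(\nu+1)$ for an integer $\nu\ge\frac29d^{s+1}$.*

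*Proof* In each construction, $E$ is the $(x_1,x_2)$-plane, the first coordinate vector lies in $\operatorname{ri}L$, and the feasible points near 0 satisfy

$$x_1\le M\omega(|x_2|) \tag{15}$$

for some $M$. Then 0 is a local solution for $f=-x_1$ and $\phi=M\omega(|x_2|)$. All limiting and horizon subgradients of $\phi$ lie on the $x_2$-axis, so Lemma 2.4 applies. It remains to give the constraints and verify (CQ₁). As $C=\mathbb R^n$, condition (3) is automatic.

*Case 1.* Every closed subset of $\mathbb R^2$ is the zero set of a nonnegative $C^\infty$ function. Choose such a function $g$ for the set $\{x_1\le\omega(|x_2|)\}$. Then $\nabla g(0)=0$ and $L=\mathbb R^2$. Since $\omega(r)/r\to\infty$, each direction $v$ with $v_1\le0$ or $v_2\ne0$ is tangent to a feasible segment.

Near 0, $\omega$ has a continuous increasing inverse $\eta$, with $\eta(t)=o(t)$. Put $h(0)=0$ and $h(t)=t^{-1}\int_t^{2t}\eta(\sigma)\,d\sigma$. Then $\eta(t)\le h(t)\le\eta(2t)$. So $(t,h(t))$ is a differentiable feasible arc with initial derivative $(1,0)$.

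*Case 2.* Take $g=x_1^{\kappa+1}-x_2^\kappa$ on $\mathbb R^2$, so that $L=\mathbb R^2$. As in Example 1.1, feasible segments and the arc $(t,t^{1+1/\kappa})$ give (CQ₁). Feasible points satisfy $x_1\le|x_2|^{\kappa/(\kappa+1)}$. This implies (15) near 0 when (10) fails.

*Case 3.* Use variables $(x_1,x_2,y_1,\dots,y_s)$. Each equation and each bound on an absolute value below stands for two polynomial inequalities. Impose

$$|x_2|\le x_1/2,\qquad |y_i|\le2x_1^2\quad(i=1,\dots,s). \tag{16}$$

The only point satisfying (16) with $x_1=0$ is the origin. For $x_1>0$ write $u=x_2/x_1$. Put $q=\lfloor d/2\rfloor$.

If $s=1$, then $d\ge3$. Put $p=\lfloor(d-1)/2\rfloor$ and add

$$x_1^{2q-2}y_1=x_2^{2q},\qquad x_1^{2p+1}\le y_1^p.$$

For $x_1>0$ these say that $y_1=x_1^2u^{2q}$ and $x_1\le u^\nu$, where $\nu=2qp$.

If $s\ge2$, add instead

$$x_1^{d-2}(y_1-x_1^2)=x_2^d,\qquad x_1^{2q-2}y_2=(y_1-x_1^2)^q,$$

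$$y_1^{d-1}y_{i+1}=y_i^d\quad(2\le i<s),\qquad y_1^d\le x_1y_s^{d-1}.$$

Put $a=1+u^d\in[3/4,5/4]$. For $x_1>0$ the equations say that

$$y_1=ax_1^2,\qquad y_i=y_1\,(u^{dq}/a)^{d^{i-2}}\quad(2\le i\le s).$$

The last inequality becomes $x_1\le u^\nu a^{-1-(d-1)d^{s-2}}$, where $\nu=q(d-1)d^{s-1}$.

In both constructions, the degrees are at most $d$, the integer $\nu$ is even, and the values found for $y$ satisfy (16). For odd $d\ge3$, both $2qp$ and $q(d-1)$ equal $(d-1)^2/2$. For even $d$ they equal $d(d-2)/2$ and $d(d-1)/2$, respectively. Hence $\nu\ge\frac29d^{s+1}$ in all the permitted cases.

The linear parts of the added constraints involve only $y$. Therefore

$$Z=L=\{|x_2|\le x_1/2,\ y=0\},$$

which has codimension $s$. The feasible set consists of the origin and the points

$$\big(t,\ tu,\ t^2H(u)\big),\qquad |u|\le\tfrac12,\quad0<t\le c(u)u^\nu,$$

where $H$ and $c>0$ are smooth on $[-1/2,1/2]$. A fixed $u\ne0$ gives a feasible arc with initial derivative $(1,u,0)$. The choice $u=(t/\min c)^{1/\nu}$ gives a differentiable feasible arc with initial derivative $(1,0,0)$. So (CQ₁) holds. Finally, feasible points satisfy $x_1^{\nu+1}\le(\max c)\,x_2^\nu$, which gives (15) with $\omega(r)=r^{\nu/(\nu+1)}$. □

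## 4 Special cases

Let $\phi$ be locally Lipschitzian. Then (4) is automatic and $\partial\phi(\bar x)\subseteq\partial^{\rm Cl}\phi(\bar x)$. Cases 1 and 2 of Theorem 3.1 therefore contain [1, Theorem 3.1], with a stronger conclusion. For example, (2) rejects the origin as an unconstrained minimizer of $-|x|$, while the rule with Clarke's gradient does not.

Next let $\bar x\in\operatorname{int}C$, so that (3) holds and $N_C(\bar x)=\{0\}$. The condition $s=0$ then says that some direction has negative inner product with every *nonzero* active gradient. Any number of active gradients may vanish. For polynomial constraints with $s=0$ that satisfy (CQ₃), Theorem 3.1 gives the following admissible classes, for all $n$ and $m$.

| Degree at most | Admissible functions $\phi$ |
|---|---|
| $2$ | all lsc functions |
| $3$ or $4$ | Hölder of exponent $>2/3$ |
| $5$ or $6$ | Hölder of exponent $>4/5$ |
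| $2j+1$ or $2j+2$ | Hölder of exponent $>2j/(2j+1)$ |

By Theorem 3.3(2), none of the endpoints can be included. The dependence on $s$ is also necessary. For $d=2$ and $s\ge2$, the construction in Theorem 3.3(3) has $\nu=2^{s-1}$, so no exponent below 1 works for all quadratic systems satisfying (CQ₁).

The results apply to the fractional problem

$$\min\frac{f_1(x)+\phi_1(x)}{f_2(x)+\phi_2(x)},\qquad\text{s.t. } g(x)\le0,\quad x\in C,$$

with differentiable $f_1,f_2$ and a positive denominator. A local solution $\bar x$ with value $\vartheta$ is a local solution of $(P)$ for $f=f_1-\vartheta f_2$ and $\phi=\phi_1-\vartheta\phi_2$. If $\phi_1$ and $\phi_2$ have a common admissible modulus and $\phi$ satisfies (4), then

$$0\in\nabla f_1(\bar x)-\vartheta\nabla f_2(\bar x)+\partial(\phi_1-\vartheta\phi_2)(\bar x)+K.$$

Two questions remain open, both for $s\ge1$. First, we have not found the exact best value of $\kappa$. For $(d,s)\ne(2,1)$, Theorems 3.1 and 3.3 place it between $\frac29d^{s+1}$ and $2d(2d-1)^s$.

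Second, Theorem 3.2 does not characterize the admissible exponents $\alpha\le1/2$, and its restriction on $\omega$ cannot simply be deleted. For the constraints $\pm(x_2-x_1^2)\le0$ in $\mathbb R^2$, our construction gives $s=1$ and $\alpha^*=1/2$. Yet the limiting normal cone of the feasible set equals $K$, so [8, Theorem 8.15] gives (2) for every smooth $f$ and every lsc $\phi$ satisfying (4).

## References

1. Tong, Z., Zheng, X.J.: Constraint qualification in a general class of Lipschitzian mathematical programming problems. J. Glob. Optim. **38**, 625–635 (2007)
2. Xu, Z.K.: Constraint qualifications in a class of nondifferentiable mathematical programming problems. J. Math. Anal. Appl. **302**, 282–290 (2005)
3. Luo, H.Z., Wu, H.X.: On necessary conditions for a class of nondifferentiable minimax fractional programming. J. Comput. Appl. Math. **215**, 103–113 (2008)
4. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
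5. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
6. Ye, J.J.: Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity. SIAM J. Control Optim. **39**, 1441–1460 (2001)
7. Mehlitz, P.: Asymptotic stationarity and regularity for nonsmooth optimization problems. J. Nonsmooth Anal. Optim. **1** (2020). arXiv:2006.09734
8. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
9. Guo, L., Ye, J.J.: Necessary optimality conditions and exact penalization for non-Lipschitz nonlinear programs. Math. Program. **168**, 571–598 (2018)
10. Clarke, F.H., Ledyaev, Yu.S.: Mean value inequalities in Hilbert space. Trans. Am. Math. Soc. **344**, 307–324 (1994)
11. Denkowski, M.P., Pełszyńska, P.: On definable multifunctions and Łojasiewicz inequalities. arXiv:1610.09401 (2016)
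12. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
15. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
16. Heintz, J.: Definability and fast quantifier elimination in algebraically closed fields. Theor. Comput. Sci. **24**, 239–277 (1983)
17. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
18. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hung. **38**, 213–221 (1999)
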